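# Item Pool Monitoring under Dependence: Compound Risk, Sharp Bounds, and Worst-Case Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The compound detection rule of Chen, Lee and Li keeps the expected proportion of leaked items in a pool below a level $\alpha$, provided that items leak independently and have independent monitoring statistics. In this paper, we study how much of this guarantee survives when dependence is ignored. We consider a pool of $K$ items in which forms are sampled uniformly and detected items are replaced. Given the past, each item follows the same correctly specified model, with leakage probability $\rho\le1/2$ per reuse.

We obtain three results. (1) The expected proportion never exceeds $\alpha+\sqrt{2\alpha}$. If a large pool is administered in full and $\rho\ge100\alpha$, dependent leakage alone can raise it to order $\sqrt{\alpha\rho}$. This gives a negative answer to a question of Chen, Lee and Li. (2) Let $\rho\le\alpha$, $K\ge1/\alpha$ and $\alpha\to0$. Let $d$ be the design effect of the statistics, and put $J=\log(1/\alpha)/\log\{(K/d)\log(1/\alpha)\}$. The worst case is $O(\alpha)$ when $J$ is bounded and is asymptotic to $(\alpha+\rho)J$ when $J\to\infty$. (3) In large pools whose forms are a fixed fraction of the pool, normal statistics with any fixed positive correlation can inflate the risk by an unbounded factor as $\alpha\to0$.

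## 1 Introduction

A testing program that reuses its items has to find and replace those that have leaked. Chen, Lee and Li (2020) treat this task as a compound sequential decision problem. Each item carries a posterior probability of having changed, computed from its own monitoring statistics. After every administration, their rule keeps the largest set of items whose average posterior probability is at most $\alpha$. With independent items, this controls the local false non-discovery rate (FNR).

Independence is doubtful for two reasons. Items are often stolen together, which makes the change points dependent. The statistics of one form are computed from the same examinees, which makes the statistics dependent. Chen, Lee and Li point out both problems. They ask whether the independent geometric model still controls the compound risk when the change points are correlated. They also report simulations in which a correlation of 0.1 between the statistics does little harm.

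We analyse both kinds of dependence for a replenished pool of identically distributed items with uniformly sampled forms. First, we show that the risk is always $O(\sqrt\alpha)$ and that dependent change points can attain this order. The answer to the question above is therefore no. Second, we determine the worst-case risk up to a factor arbitrarily close to one and an additive term $O(\alpha+\rho)$, uniformly over the pool size, the form length and the strength of dependence. For $\rho\le\alpha$, dependent change points alone cost at most a constant factor, whereas dependent statistics can cost a factor of order $\log(1/\alpha)/\log\log(1/\alpha)$. Third, we show that equicorrelated normal statistics attain this order at a suitable signal strength.

The closest earlier results are those of Chen and Li (2019) and Lu, Chen and Li (2022), who develop the compound framework. Their guarantees require posterior probabilities computed under the true joint model. Dandapanthula and Ramdas (2025) and Lee, Chen and Li (2025) allow unknown dependence between streams. Their procedures control false detections, so they do not bound the share of changed streams left undetected.

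Related questions have been studied for a single round of multiple testing. Benjamini and Yekutieli (2001) bound the false discovery rate of the Benjamini–Hochberg procedure under arbitrary dependence, and Lei (2026) shows that Gaussian dependence can inflate it by an unbounded factor. Sun and Cai (2007) threshold running averages of marginal posterior probabilities, Xie et al. (2011) justify this under short-range dependence, and Liang, Habiger and Min (2017) examine misspecified covariances. Our problem differs because undetected items accumulate over time and each decision alters the future pool. We know of no earlier bounds for it under ignored dependence.

Section 2 gives the model and the rule. Section 3 presents the worst-case bounds, and Section 4 treats normal statistics. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Change Point Detection with Dependent Items

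### 2.1 General Framework

Let $\alpha,\rho\in(0,1/2]$. The pool has $K$ positions, each initially holding a new item. At time $t=1,2,\dots$, a set $S_t^*$ of $m$ positions is drawn uniformly and independently of the past, and the items in these positions are used. We write $\lambda=m/K$. After the administration, a set $D_t$ of items is removed and replaced by new items.

Let $\mathcal G_t$ be the complete history through time $t$, including the unobserved states of the items. An item is pre-change at its first use, and a change is permanent. For two densities $p$ and $q$, we assume the following.

**(A1)** Given $\mathcal G_{t-1}$ and $S_t^*$, each selected pre-change item that has been used before becomes post-change with probability $\rho$.

**(A2)** Given $\mathcal G_{t-1}$, $S_t^*$ and these changes, the statistic $X_{kt}$ of a selected item has density $p$ if the item is pre-change and $q$ otherwise.

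Thus each item on its own follows the geometric model of Chen, Lee and Li (2020, Section 2.3). The joint laws in (A1) and (A2) are arbitrary and may depend on the history.

We measure the dependence between statistics by a number $d\in[1,m]$, which we call the design effect after Kish (1965).

**(A3)** Under the conditioning in (A2), for all bounded functions $f_k$,
$$\operatorname{Var}\Big(\sum_k f_k(X_{kt})\Big)\le d\sum_k\operatorname{Var}f_k(X_{kt}),$$
where the sums run over the selected pre-change items.

By the Cauchy–Schwarz inequality, (A3) always holds with $d=m$. It holds with $d=1$ for conditionally independent statistics, however the changes are coupled. For jointly normal statistics with common correlation $r\ge0$, it holds with $d=1+(m-1)r$, because functions of two such variables have correlation at most $r$ (Gebelein, 1941).

### 2.2 Compound Detection Procedure

Put $z(x)=q(x)/\{(1-\rho)p(x)\}\in[0,\infty]$. The *odds* $R$ of an item equal zero until its second use. From then on, each use updates them by the recursion of Shiryaev (1963),
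$$R\longleftarrow(R+\rho)Z,\qquad Z=z(X_{kt}).\tag{1}$$
Almost surely, a pre-change item has finite odds and a post-change item has $Z>0$, so the product is well defined. Let $W=R/(1+R)$. Under independence, $W$ is the posterior probability that the item has changed.

Algorithm 1 of Chen, Lee and Li, which we call the *compound rule*, sorts the items by increasing $W$ and keeps the longest initial segment whose average is at most $\alpha$. It has three properties.

- **(P1)** After replacement, $\sum_kW_k\le\alpha K$.
- **(P2)** If an item with odds at most $\theta$ is removed, so is every item with odds above $\theta$.
- **(P3)** If $\sum_{k:R_k\le\theta}(W_k-\alpha)\le0$ before removal, no item with odds at most $\theta$ is removed.

Let $Y_t$ be the proportion of post-change items in the pool after the replacement at time $t$. Our risk is $EY_t$. Since $Y_t$ is at most the false non-discovery proportion, control of the local FNR at level $\alpha$ implies $EY_t\le\alpha$. Every lower bound below is therefore also a lower bound on the expected local FNR.

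A small example shows what can go wrong. Take $\alpha=0.01$, $\rho=0.05$ and $m=K$. A post-change item always gives $X=1$. All pre-change items give the same value, which is 1 with probability $1/4$ and 0 otherwise. At $t=2$, with probability $3/4$, the pre-change items have $W=0$ and the changed items have $W=4/23$. In a large pool the average is then about $0.0087$, and nothing is detected. Hence $EY_2\to0.0375$ as $K\to\infty$.

The reason is as follows. Under independence, misleading evidence from pre-change items is always present. It uses up the budget $\alpha K$ and keeps the cut-off low. Under dependence, this evidence can arrive in rare bursts, and between bursts the cut-off is too high.

## 3 When Dependence is Ignored

### 3.1 A Square-Root Bound

Our first bound does not depend on the design or on the strength of dependence.

**Theorem 1.** *Under (A1) and (A2), every sequential rule satisfying (P1) has*
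$$EY_t\le\alpha+\sqrt{2\alpha}\qquad\text{for all }t.$$

The next result shows that this order cannot be improved, even with independent statistics. In the example, whole forms leak at once.

**Theorem 2.** *Let $100\alpha\le\rho\le1/2$ and $m=K$. For all sufficiently large $K$, there is a model satisfying (A1) and (A2), with conditionally independent statistics, in which the compound rule has*
$$EY_t\ge\frac{\sqrt{\alpha\rho}}{100}\qquad\text{for all }t\ge3.$$

Taking $\rho=1/2$ shows that the worst case over all models and designs has exact order $\sqrt\alpha$. To guarantee a small risk $\delta$ in all of them by lowering the nominal level, a level of order $\delta^2$ is both sufficient and necessary.

### 3.2 The Worst-Case Risk

Theorem 2 needs $\rho$ to be much larger than $\alpha$. Our main result also covers rare leakage and shows the role of the design. For the compound rule, define
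$$F=F(\alpha,\rho,K,m,d)=\sup\,\sup_{t\ge1}EY_t,$$
where the first supremum is over all $p$, $q$ and joint laws satisfying (A1)–(A3). Put
$$\beta=\alpha+\rho,\qquad \ell=\max\Big\{3,\ \log\min\Big(\frac{\alpha}{\beta^2},\frac{K\alpha}{\beta}\Big)\Big\},\qquad J=\frac{\ell}{\log(\ell K/d)}.$$

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $\alpha,\rho\in(0,1/2]$ and $1\le d\le m\le K$,*
$$(1-\eta)J-C_\eta\ \le\ \frac{F}{\alpha+\rho}\ \le\ (1+\eta)J+C_\eta.$$
*The lower bound holds at all sufficiently large $t$ in a single model with binary statistics and independent change points.*

Thus $F\sim(\alpha+\rho)J$ whenever $J\to\infty$, and $F=O(\alpha+\rho)$ whenever $J$ is bounded. We note three consequences.

**Corollary 1.**

1. *If $d=1$, then $F\le C(\alpha+\rho)$ for a universal constant $C$.*
2. *Let $\alpha\to0$ with $\rho\le\alpha$ and $K\ge1/\alpha$. Then $F=O(\alpha)$ if and only if, for some $c>0$, eventually $K/d\ge\alpha^{-c}$.*
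3. *In the setting of part 2, if $K/d$ is bounded, then*
$$F\sim(\alpha+\rho)\frac{\log(1/\alpha)}{\log\log(1/\alpha)}.$$

Part 1 holds because $J\le3$ when $d=1$. Parts 2 and 3 hold because $\ell=\log(1/\alpha)+O(1)$ in that setting.

Part 1 and Theorem 2 together settle when dependent change points cost only a constant factor. With conditionally independent statistics, the worst inflation over all designs is bounded if and only if $\rho/\alpha$ is bounded. Part 2 shows that, for dependent statistics, the relevant quantity is the effective pool size $K/d$.

**Remark 1 (Restoring control).** Let $T(\theta)$ be the expected number of post-change uses needed for recursion (1), started at zero, to exceed $\theta$. Choose $\theta$ with $\rho\{T(\theta)-1\}\le\alpha$. If a rule also removes every item whose odds exceed $\theta$, then $EY_t\le\alpha$ under (A1) and (A2). This is verified after Lemma 1. The guarantee comes at the price of possible additional removals.

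## 4 Correlated Normal Monitoring Statistics

The examples above use discrete statistics. The standardized item residuals of Chen, Lee and Li are approximately normal, and their study of misspecification uses the correlation structure
$$X_{kt}=\mu\,1_{\{\text{post-change}\}}+\sqrt r\,\zeta_t+\sqrt{1-r}\,\epsilon_{kt},\tag{2}$$
with independent standard normal $\zeta_t$ and $\epsilon_{kt}$. No positive value of $r$ is safe uniformly over the other parameters.

**Theorem 4.** *Fix $r\in(0,1)$ and $\lambda_0\in(0,1]$. Consider the compound rule under (2), with independent change points. Let $\alpha\to0$ with $K\ge1/\alpha$ and $\lambda\ge\lambda_0$. In each case below, there is a choice of $\mu$ for which the bound holds at all sufficiently large $t$.*

1. *If $\rho=\alpha$, then*
$$EY_t\ge\Big(\frac r8-o(1)\Big)\frac{\alpha\log(1/\alpha)}{\log\log(1/\alpha)}.$$
2. *If $\rho=\alpha^\gamma$ for a fixed $\gamma$ with $(1+r)/(1+2r)<\gamma<1$, then $EY_t\ge(1-o(1))\lambda\alpha^\gamma$.*

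By Theorem 3, the order in part 1 is the largest that any dependence can produce. Part 2 gives inflation by a power of $1/\alpha$.

**Remark 2 (Comparison with the existing simulations).** Study I of Chen, Lee and Li takes $K=500$, $m=50$, $r=0.1$ and $\alpha=0.01$. Then $K/d\approx85$ is close to $1/\alpha$, which lies on the favourable side of Corollary 1. This is consistent with the robustness they observed. The comparison is only suggestive, since their items have unequal parameters and mostly $\rho>\alpha$.

## 5 Concluding Remarks

We have quantified how far the independence assumptions behind the compound rule can be relaxed in a homogeneous, replenished pool. Dependent change points cost a bounded factor in the worst case precisely when $\rho=O(\alpha)$. Dependent statistics can cost an unbounded factor even for rare leakage, and Theorem 3 gives its leading term.

Several limitations remain. First, our upper bounds concern the expected proportion in the replenished pool. They do not give almost sure bounds on the local FNR. The false non-discovery proportion is at most $2Y_t$ when at most half the pool is removed, but it can be much larger otherwise. Second, we have not optimized $C_\eta$, so Theorem 3 is not a numerical guarantee at a given level. Third, for $d=1$ and $\rho\gg\alpha$, we locate the worst case over designs only between the orders $\sqrt{\alpha\rho}$ and $\min(\rho,\sqrt\alpha)$. Finally, we do not treat unequal items, time-varying densities or adaptive form assembly.

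## Appendix

## A Proof of Theoretical Results

### A.1 Preliminaries

Let $P$ and $Q$ be the laws of $z(X)$ for $X\sim p$ and $X\sim q$. We use the same letters for i.i.d. sequences $Z_1,Z_2,\dots$, and write $\Lambda_n=Z_1\cdots Z_n$ with $\Lambda_0=1$. If an event $A$ is determined by $Z_1,\dots,Z_n$ and $\Lambda_n<\infty$ on $A$, then
$$Q(A)=(1-\rho)^nE_P[\Lambda_n;A]\le E_P[\Lambda_n;A].\tag{3}$$
Also $E_PZ\le1/(1-\rho)$ and $E_Q(1/Z)\le1$. Thus $1/\Lambda_n$ is a $Q$-supermartingale, and
$$Q\big(\inf_n\Lambda_n\le x\big)\le x.\tag{4}$$

Whenever position $k$ is used at time $t$, we define three variables.

- $\xi_{kt}$ is the change indicator if the item is eligible to change. Otherwise it is an independent Bernoulli($\rho$) variable.
- $Z^0_{kt}$ is $z(X_{kt})$ if the item is pre-change. Otherwise it is an independent draw from $P$.
- $Z^1_{kt}$ is $z(X_{kt})$ if the item is post-change. Otherwise it is an independent draw from $Q$.

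We include these variables in $\mathcal G_t$. By (A1) and (A2), given $\mathcal G_{t-1}$, a fixed position is used with probability $\lambda$, and its three variables are then independent with laws Bernoulli($\rho$), $P$ and $Q$. The record of each position is therefore i.i.d. over time, although different positions may be dependent.

Let $R_n$ be recursion (1) started from zero and driven by $Z_1,Z_2,\dots$. The recursion is monotone in its starting value. Define
$$G(\theta)=\rho\sum_{n\ge1}Q(R_n\le\theta).$$

**Lemma 1.** *For every $\theta\ge0$:*

*(a) $G(\theta)\le\theta$, $\ Q(R_n\le\theta)\le\theta/(\rho n)$, and $T(\theta)\le1+\theta/\rho$.*

*(b) Under any sequential rule, the expected proportion of positions holding a post-change item with odds at most $\theta$ at time $t$ is at most $G(\theta)$.*

*Proof.* We use the standard time reversal for random affine recursions (Vervaat, 1979). Reversing $Z_1,\dots,Z_n$ shows that $R_n$ has the law of $A_n=\rho(\Lambda_1+\dots+\Lambda_n)$. By (3),
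$$G(\theta)\le E_P\sum_{n\ge1}\rho\Lambda_n1_{\{A_n\le\theta\}}\le\theta.$$
Since $A_n$ is nondecreasing, $Q(R_n\le\theta)$ is nonincreasing in $n$, which gives the second claim. The third follows from $T(\theta)-1\le G(\theta)/\rho$.

For (b), suppose that the item at position $k$ changed at time $s\le t$. Then $k\in S_s^*$ and $\xi_{ks}=1$. Its odds at time $t$ dominate the recursion started from zero and driven by the $Z^1$ variables at the uses in $[s,t]$. The probability in question is therefore at most
$$\sum_{j\ge0}\lambda\rho\sum_{n\ge1}\Pr\{\mathrm{Bin}(j,\lambda)=n-1\}\,Q(R_n\le\theta)=G(\theta),$$
because $\sum_j\Pr\{\mathrm{Bin}(j,\lambda)=n-1\}=1/\lambda$. ∎

Under the rule of Remark 1, the event $\{R_n\le\theta\}$ in the last display can be replaced by $\{\max_{i\le n}R_i\le\theta\}$. This gives $EY_t\le\rho\{T(\theta)-1\}$, as claimed there.

### A.2 Proof of Theorem 1

Let $\nu(A)$ be the expected proportion of positions holding a post-change item with $W\in A$, and let $y=EY_t$. Lemma 1 gives $\nu[0,w]\le w/(1-w)$. By (P1),
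$$\alpha\ge\int w\,d\nu=\int_0^1(y-\nu[0,w])\,dw\ge\int_0^{y/(1+y)}\Big(y-\frac w{1-w}\Big)dw=y-\log(1+y).$$
The right side is strictly increasing in $y$. At $y=\alpha+\sqrt{2\alpha}$ it is at least $\alpha$, because $e^{\sqrt{2\alpha}}\ge1+\sqrt{2\alpha}+\alpha$. ∎

### A.3 Proof of Theorem 2

Put $g=\sqrt{\alpha/\rho}\le0.1$. On $\{0,1,2\}$, take $p=(\frac12,\frac12,0)$ and $q=(0,g,1-g)$. At each administration, independently, all eligible items change with probability $\rho$, and otherwise none does.

The smallest possible positive value of $W$ is
$$w=\frac{2g\rho}{1-\rho+2g\rho}\in[2g\rho,4g\rho].$$
It arises when a previously used item with $W=0$ gives $X=1$. Note that $g/4\le\alpha/w\le g/2$.

Let $\phi$ be the proportion of new items after replacement. Let $\psi$ be the proportion of used items with $W=0$, all of which are pre-change. By (P1), $\phi+\psi\ge1-\alpha/w\ge0.95$. Items with $W=0$ are never removed. The estimates below hold up to errors that vanish in probability as $K\to\infty$, uniformly in the history.

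After an administration without changes, the new value $\psi'$ satisfies
$$0.475\le\phi+\psi/2\le\psi'\le1-\psi/2.$$
After two such administrations, therefore, $\psi\ge0.475$ and $\phi\ge0.95-(1-0.475/2)=0.1875$.

Suppose that the next administration has a leak. Every item with positive $W$ is then post-change, and a proportion at least $0.475g$ of the pool has $W=w$. The $\phi K$ new items have $W=0$, which allows the rule to keep up to at least $\lfloor\phi K\alpha/w\rfloor$ items at level $w$. Hence
$$Y_t\ge\min(0.475g,\ 0.1875g/4)>0.046g.$$
This pattern of three administrations has probability $(1-\rho)^2\rho\ge\rho/4$. Since $\rho g=\sqrt{\alpha\rho}$ and $0.046/4>1/100$, the result follows. ∎

### A.4 Proof of Theorem 3: Upper Bound

The proof rests on a dichotomy. Either post-change odds grow quickly, or pre-change items carry enough posterior mass to force the cut-off down frequently.

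Fix $\varepsilon\in(0,1/15)$. In this subsection, $C$ and $c$ denote positive constants depending only on $\varepsilon$. Put
$$h=\beta/\rho\ge1,\qquad n=\lceil h/\varepsilon\rceil,\qquad\tau_b=\min\{i\ge1:\Lambda_i>e^b\}.$$
Call $b\ge0$ *fast* if $E_Q\min(\tau_b,n+1)\le(1+\varepsilon)h$, and *slow* otherwise. A slow $b$ satisfies
$$\rho\sum_{i=1}^nQ(\tau_b>i)>(1+\varepsilon)\beta-\rho=\alpha+\varepsilon\beta.\tag{5}$$

**Lemma 2.** *If $b\ge1/\varepsilon$ is fast, then for all $y>0$,*
$$T(\beta e^y)\le h\{4+(1+5\varepsilon)y/b\}.$$

*Proof.* By Lemma 1, the odds exceed $\beta$ after at most $2h$ uses on average. From then on, they exceed $\beta$ times the product of the subsequent $Z$'s.

Divide these subsequent uses into i.i.d. blocks, each distributed as the sequence stopped at $\min(\tau_b,n+1)$. Define the gain of a block as the minimum of $b$ and the logarithm of its product. By Markov's inequality, the gain equals $b$ with probability at least $1-2\varepsilon$. By (4), its negative part has mean at most 1. The mean gain is thus at least $(1-3\varepsilon)b$.

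By Wald's identity, the expected number of blocks needed for a total gain of $y$ is at most $(y+b)/\{(1-3\varepsilon)b\}$. A block has mean length at most $(1+\varepsilon)h$. A second application of Wald's identity, with $(1+\varepsilon)/(1-3\varepsilon)\le1+5\varepsilon$, completes the proof. ∎

The next lemma extends (A3) from one administration to many.

**Lemma 3.** *For each $k$, let $f_k$ be a bounded function of the use indicators and the $Z^0$ variables of position $k$ during $(s,s+u]$. Conditionally on $\mathcal G_s$,*
$$\operatorname{Var}\Big(\sum_kf_k\Big)\le2d\sum_k\operatorname{Var}f_k.$$

*Proof.* Let $I_k$ indicate $k\in S_t^*$. The record of a position after time $t$ is independent of $\mathcal G_t$. Hence
$$\Delta_{kt}:=E(f_k\mid\mathcal G_t)-E(f_k\mid\mathcal G_{t-1})=a_k(I_k-\lambda)+I_k\,e_k(Z^0_{kt}),$$
where the number $a_k$ and the function $e_k$ are determined by $\mathcal G_{t-1}$, and $E_Pe_k(Z)=0$.

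Condition on $\mathcal G_{t-1}$. Terms of the first kind are uncorrelated with terms of the second kind. For sampling without replacement,
$$\operatorname{Var}\Big(\sum_ka_kI_k\Big)\le2\lambda(1-\lambda)\sum_ka_k^2.$$
Conditioning further on the form and the changes, (A3) and the independence of the auxiliary draws give
$$E\Big(\sum_kI_ke_k(Z^0_{kt})\Big)^2\le d\lambda\sum_kE_Pe_k(Z)^2.$$
Thus $E(\sum_k\Delta_{kt})^2\le2d\sum_kE\Delta_{kt}^2$. Summing over $t$ proves the claim. ∎

Call an administration a *$\theta$-sweep* if some item with odds at most $\theta$ is removed. By (P2), a $\theta$-sweep removes every item with odds above $\theta$.

**Lemma 4.** *There are constants $C_1$ and $\beta_0>0$, depending only on $\varepsilon$, with the following property. Let $b$ be slow, $\beta\le\beta_0$ and $\theta=C_1\beta e^b\le\varepsilon/8$. From any finite stopping time, the conditional expected wait for the next $\theta$-sweep is at most*
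$$C\,\frac h\lambda\Big(1+\frac{e^bd}K\Big).$$

*Proof.* Let $M$ be a large constant, to be chosen in terms of $\varepsilon$. The constant $\beta_0$ is chosen after $M$. Put $u=\lceil Mn/\lambda\rceil$ and $x_0=\sqrt M\beta$. The number $L$ of uses of a position in $u$ administrations lies in $[Mn/2,2Mn]$ with probability $1-O(1/M)$. Note also that $\beta\le\rho n\le2\beta/\varepsilon$.

It suffices to show that, given any $\mathcal G_s$, a $\theta$-sweep occurs in $(s+u,s+2u]$ with probability at least $c/(1+e^bd/K)$. We condition on $\mathcal G_s$ throughout.

*Step 1: most items are pre-change at time $s+u$.* Call a position good if, at time $s+u$, it holds a pre-change item with odds at most $x_0$. A position can fail to be good in three ways.

- Its odds exceed $x_0$. By (P1), this affects a proportion at most $\alpha(1+x_0)/x_0\le2/\sqrt M$.
- It has a change during $(s,s+u]$. This has probability at most $\rho\lambda u\le4M\beta/\varepsilon$.
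- It holds an item that was already post-change at time $s$ and now has odds at most $x_0$. By Lemma 1(a), this has probability at most $O(1/M)+2x_0/(\rho Mn)=O(M^{-1/2})$.

The expected proportion of good positions is thus at least $1-O(M^{-1/2})-4M\beta/\varepsilon$.

*Step 2: pre-change items carry posterior mass.* Let $Z_1,\dots,Z_L$ be the $Z^0$ variables of position $k$ during $(s+u,s+2u]$. Put $V_0=x_0$ and $V_j=(V_{j-1}+\rho)Z_j$. Define
$$f_k=\rho\sum_{i=1}^nZ_{L-i+1}\cdots Z_L$$
if $Mn/2\le L\le2Mn$ and $\max_{j\le L}V_j\le\theta$. Otherwise put $f_k=0$. Then
$$0\le f_k\le\theta,\qquad Ef_k\le\rho n(1-\rho)^{-n}\le C\beta.\tag{6}$$

Fix $L$ in the stated range. By (3), the expectation of the $i$th product on the event $\{\max_jV_j\le\theta\}$ is at least the probability of that event when the first $L-i$ variables have law $P$ and the last $i$ have law $Q$. We bound this probability from below.

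Under $P$, the process $(1-\rho)^jV_j+\rho(L-j)$ is a nonnegative supermartingale. So, for any $x_1>0$,
$$P\Big(\max_{j\le L-i}V_j>x_1\Big)\le\frac{x_0+\rho L}{(1-\rho)^Lx_1}.$$
Let $\Lambda_j$ now denote the partial products of the last $i$ variables. Then
$$V_{L-i+j}=\Lambda_j\Big(V_{L-i}+\rho\sum_{l=0}^{j-1}\Lambda_l^{-1}\Big),\qquad Q\Big(\rho\sum_{l=0}^{i-1}\Lambda_l^{-1}>x_1\Big)\le\frac{\rho n}{x_1}.$$
Take $x_1=C_1\beta/2$, with $C_1$ so large that these two error probabilities total at most $\varepsilon^2/4$. Outside the two error events, $\tau_b>i$ implies $\max_jV_j\le2x_1e^b=\theta$. By (5),
$$E(f_k\mid L)\ge\rho\sum_{i=1}^n\{Q(\tau_b>i)-\varepsilon^2/4\}\ge\alpha+\varepsilon\beta/2.$$

*Step 3: this mass forces a sweep.* Put $\tilde f_k=f_k$ if position $k$ is good and all its $\xi$ variables in $(s+u,s+2u]$ are zero. Otherwise put $\tilde f_k=0$. By the independence within a position's record, and by Steps 1 and 2,
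$$E\Big(\frac1K\sum_k\tilde f_k\Big)\ge\Big(1-O(M^{-1/2})-\frac{4M\beta}{\varepsilon}\Big)(1-\rho)^{2Mn}\Big(\alpha+\frac{\varepsilon\beta}2\Big)\ge\alpha+\frac{\varepsilon\beta}4,$$
once $M$ is large and $\beta_0$ is small.

Let $A$ be the event that a $\theta$-sweep occurs in $(s+u,s+2u]$. Suppose that $A$ fails and $\tilde f_k>0$. Then the item at $k$ remains pre-change, its odds stay at most $V_j\le\theta$, and it is not removed. Since $L>n$, its last $n$ uses do not include its first use, so its final odds are at least $\tilde f_k$. By (P1), on the complement of $A$,
$$\frac1K\sum_k\tilde f_k\le(1+\theta)\alpha\le\alpha+\frac{\varepsilon\beta}8.$$
It follows that $E[K^{-1}\sum_kf_k;A]\ge\varepsilon\beta/8$. On the other hand, Lemma 3 and (6) give
$$E\Big(\frac1K\sum_kf_k\Big)^2\le C\beta^2+\frac{Cd\theta\beta}K\le C\beta^2\Big(1+\frac{e^bd}K\Big).$$
The Cauchy–Schwarz inequality now yields $\Pr(A)\ge c/(1+e^bd/K)$. ∎

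*Proof of the upper bound.* Put $\theta_+=2\beta e^\ell\ge2\min(\alpha/\beta,K\alpha)$, and consider the retained items with odds above $\theta_+$. If $\theta_+\ge\alpha/\beta$, each has $W\ge\alpha/(2\beta)$, so their proportion is at most $2\beta$ by (P1). Otherwise $2K\alpha\le\theta_+<1$. Each would then have $W>K\alpha$, so there are none. By Lemma 1(b),
$$EY_t\le2\beta+G(\theta_+).\tag{7}$$

If $\ell$ is at most a constant $\ell_0(\varepsilon)$, then (7) and Lemma 1(a) give $EY_t\le C\beta$. We may thus assume that $\ell$ is large, in which case $\beta\le e^{-\ell}$. Set
$$b_0=\min\{\ell/2,\ (1-\varepsilon)\log(\ell K/d)\}\ge1/\varepsilon.$$

*Case 1: $b_0$ is fast.* By (4), after exceeding $\theta_+/\varepsilon$, the odds return to $[0,\theta_+]$ with probability at most $\varepsilon$. The Markov property and monotonicity give
$$G(\theta_+)\le\rho\{T(\theta_+/\varepsilon)-1\}+\varepsilon\{\rho+G(\theta_+)\}.$$
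Hence $G(\theta_+)\le\rho T(\theta_+/\varepsilon)/(1-\varepsilon)$. By (7) and Lemma 2,
$$\frac{EY_t}\beta\le C+\frac{1+5\varepsilon}{1-\varepsilon}\,\frac\ell{b_0}\le C+\frac{1+5\varepsilon}{(1-\varepsilon)^2}J.$$

*Case 2: $b_0$ is slow.* Among the numbers $b_0,b_0-1,\dots$ that are at least $1/\varepsilon$, let $b$ be the smallest slow one. Put $\theta=C_1\beta e^b\le C_1e^{-\ell/2}$, so that Lemma 4 applies. Either $b<1+1/\varepsilon$, or $b-1\ge1/\varepsilon$ is fast. Lemma 1(a) in the first situation and Lemma 2 in the second give $T(2\theta)\le Ch$.

Consider a post-change item in the pool at any time. Continue its odds with the $Z^1$ variables of its position, even after it is removed. Wait until these odds exceed $2\theta$, and then until the next $\theta$-sweep. By Lemma 4, the conditional mean of the total wait is at most $v/4$, for a deterministic integer
$$v\le C\,\frac h\lambda\Big(1+\frac{e^bd}K\Big).$$
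By (4), the odds return to $[0,\theta]$ after exceeding $2\theta$ with probability at most $1/2$. So, whatever the history, the item is removed within $v$ administrations with probability at least $1-\frac14-\frac12=\frac14$.

A position has a change at a given time with probability at most $\lambda\rho$. Therefore
$$EY_t\le\lambda\rho\sum_{j\ge0}(3/4)^{\lfloor j/v\rfloor}=4\lambda\rho v\le C\beta\{1+\ell(\ell K/d)^{-\varepsilon}\}.$$
Since $\ell K/d\ge\ell_0$, this is at most $\beta(C+\varepsilon J)$ when $\ell_0$ is large enough.

Taking $\varepsilon$ small in terms of $\eta$ completes the proof. ∎

### A.5 Proof of Theorem 3: Lower Bound

In this subsection and the next, we construct the models directly. The $\xi_{kt}$ are i.i.d. Bernoulli($\rho$), and an eligible selected item changes when $\xi_{kt}=1$. Given $S_t^*$, potential statistics $X^0_{kt}\sim p$ and $X^1_{kt}\sim q$ are generated independently of the past and of all $\xi$ variables. The state of the item determines which one is observed. We write $Z^j_{kt}=z(X^j_{kt})$.

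Consider a sequence of such models with $\ell\to\infty$, so that eventually $\beta\le e^{-\ell}$. With $h=\beta/\rho$ as before, put
$$u=\lceil\ell h/\lambda\rceil,\qquad w=\beta e^\ell/\ell^2.$$
For $t\ge3u$, let $s_0=t-3u$. For $s\ge s_0$, let $V_{ks}$ follow recursion (1), driven by $Z^0$ at every use of position $k$ and started from $\min(R_k,1)$ at time $s_0$. By (P1), $\sum_kV_{ks_0}\le2\alpha K$.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. Suppose that $a\in[0,(1-\varepsilon)\alpha]$ and an integer $v\in[1,u]$ satisfy the following conditions.*

*(i) Uniformly in $t\ge3u$,*
$$\frac1{\alpha K}\max_{t-2u\le s\le t}\sum_k(V_{ks}-a)^+\longrightarrow0\quad\text{in probability}.$$

*(ii) Start recursion (1) from $\beta\ell$. Drive it by $Z^1$ at one use of a position and at its uses during the next $v-1$ administrations. Then it stays at most $w$ with probability $1-o(1)$.*

*Then $\inf_{t\ge3u}EY_t\ge(1-o(1))\rho\lambda v$.*

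*Proof.* Put $y=\varepsilon\alpha K/(8w)$. By the definition of $\ell$,
$$y\ge\frac{\varepsilon\ell^2}8\max(1,K\beta).\tag{8}$$
Call a position *initially bad* if, at time $s_0$, its item is post-change or has odds above 1. By the upper bound just proved and (P1), the expected number of such positions is $O(K\beta\ell)$. This is both $o(y)$ and $o(K)$.

Let $\Gamma_1$ be the event that at most $y$ positions are initially bad and that the quantity in (i) is at most $\varepsilon/2$. Then $\Pr(\Gamma_1)\to1$. Let $\Gamma_2$ be the event that at most $y$ uses during $(s_0,t]$ have $\xi=1$. The number of these uses is $\mathrm{Bin}(3um,\rho)$, with mean at most $6K\beta\ell$.

On $\Gamma=\Gamma_1\cap\Gamma_2$, all but at most $2y$ positions hold, throughout the window, pre-change items whose odds are at most $V_{ks}$. Since $w\ge\alpha$, at every time $s\in[t-2u,t]$ we have, before removal,
$$\sum_{k:R_k\le w}(W_k-\alpha)\le\sum_k(V_{ks}-a)^+-\varepsilon\alpha(K-2y)+2yw\le-\frac{\varepsilon\alpha K}2+4yw=0.$$
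By (P3), on $\Gamma$ no item with odds at most $w$ is removed during $[t-2u,t]$.

Let $N$ count the pairs $(k,s)$, with $t-v<s\le t$, that satisfy both of the following.

1. Position $k$ is not initially bad, has no use with $\xi=1$ in $(s_0,s)$, is used at least once in $[t-2u,s)$, and has $V_{k,s-1}\le\beta\ell$.
2. Position $k$ is used at time $s$ with $\xi_{ks}=1$, and the recursion in (ii), started with this use, stays at most $w$ through time $t$.

Averaged over $k$, the first event has probability $1-o(1)$. This follows from $\beta\ell\to0$, from $(1-\lambda)^u\to0$ and from (i). The second event is independent of the first and has probability $(1-o(1))\lambda\rho$. Hence $EN=(1-o(1))\rho mv$.

On $\Gamma$, consider a counted pair. At the last use of $k$ before $s$, its item is pre-change and has odds at most $\beta\ell\le w$. That item stays in the pool, changes at time $s$, and survives through time $t$. Different counted pairs have different positions, so $KY_t\ge N1_\Gamma$.

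Finally, $N\le N'$, where $N'$ counts the uses with $\xi=1$ in the last $v$ administrations. The event $\Gamma_1$ does not involve the $\xi$ variables after $s_0$, and every form has exactly $m$ items. Therefore
$$E[N';\Gamma_1^c]=\rho mv\Pr(\Gamma_1^c),\qquad E[N';\Gamma_2^c]\le\rho mv\Pr\{1+\mathrm{Bin}(3um,\rho)>y\}.$$
Both are $o(\rho mv)$, the second by (8). ∎

*Proof of the lower bound.* Bounded values of $J$ are covered by $C_\eta$. It therefore suffices to consider an arbitrary sequence of parameters with $J\to\infty$, and to construct models with $EY_t\ge(1-2\varepsilon-o(1))\beta J$ for any fixed $\varepsilon\in(0,1/2)$. Along such a sequence, $\ell\to\infty$.

Set
$$a=(1-\varepsilon)\alpha,\qquad \kappa=\frac a{a+\rho},\qquad B=\frac{\ell K}d\log\ell,\qquad g=\frac{1-(1-\rho)\kappa}{1-(1-\rho)\kappa/B}\in(0,1).$$
Let $q$ be Bernoulli($g$) and $p$ be Bernoulli($g/B$). Direct calculation gives
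$$z(0)=\kappa,\qquad z(1)=\frac B{1-\rho}\le2B,\qquad1-\kappa\ge\frac1h,\qquad g\le\frac{1+o(1)}{(1-\varepsilon)h}.$$

Divide each form into at most $4m/d$ groups of at most $d$ items. Give each group its own independent uniform variable $U$. For the items in that group, put $X^0=1_{\{U\le g/B\}}$ and $X^1=1_{\{U\le g\}}$. The Cauchy–Schwarz inequality within groups gives (A3).

We check condition (i). The probability that any $X^0$ equals 1 during the window is at most
$$3u\cdot\frac{4m}d\cdot\frac gB=O(1/\log\ell).$$
If none does, each use multiplies $V-a$ by $\kappa$, because $\kappa(a+\rho)=a$. Under these updates, $\sum_k(V_{ks}-a)^+$ is nonincreasing in $s$, and its mean after $u$ administrations is at most
$$2\alpha K(1-\lambda/h)^u\le2\alpha Ke^{-\ell}.$$
Thus (i) holds.

For (ii), take $v=\lfloor(1-2\varepsilon)hJ/\lambda\rfloor$. The expected number of uses is at most $1+hJ=o(h\ell)$, so there are at most $h\ell$ uses with probability tending to one. The number of ones is dominated by $1+\mathrm{Bin}(v,\lambda g)$, whose mean is at most $(1-\varepsilon+o(1))J$. By Chebyshev's inequality, it is at most $(1-\varepsilon/2)J$ with probability tending to one.

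On these two events, since $z(0)\le1$ and $\log(2B)\sim\ell/J$, the recursion stays at most
$$2\beta\ell\,(2B)^{(1-\varepsilon/2)J}=\beta e^{(1-\varepsilon/2+o(1))\ell}\le w.$$
Lemma 5 now gives $EY_t\ge(1-2\varepsilon-o(1))\beta J$ for all $t\ge3u$. ∎

### A.6 Proof of Theorem 4

In both parts, $h\le2$, $\ell=\log(\alpha/\beta^2)\to\infty$ and $u=O(\ell)$. Take $\mu=\sigma/\sqrt r$, where $\sigma>0$ solves
$$\frac{\sigma^2}2-\frac32\sigma\sqrt{\log\ell}=\log\frac{\ell^2\rho}\alpha.$$

We check condition (i) of Lemma 5 with $a=0$. With probability at least $1-3u\ell^{-9/8}\to1$, every $\zeta_s$ in the window is at most $\frac32\sqrt{\log\ell}$. Condition on such values. Then
$$E(Z^0_{ks}\mid\zeta_s)=\frac{e^{\sigma\zeta_s-\sigma^2/2}}{1-\rho}\le\frac{2\alpha}{\rho\ell^2}\le\frac12.$$
The conditional mean $\bar V_s$ of $K^{-1}\sum_kV_{ks}$ therefore satisfies
$$\bar V_s\le(1-\lambda/2)\bar V_{s-1}+2\lambda\alpha/\ell^2.$$
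Hence $\bar V_s\le2\alpha e^{-\ell/2}+4\alpha/\ell^2$ for $s\ge t-2u$. The sum of these bounds over the $O(\ell)$ relevant times is $o(\alpha)$, so (i) follows from Markov's inequality.

It remains to check (ii). The variable $\log Z^1$ is normal with mean $\mu^2/2+o(1)$ and variance $\mu^2$, where $\mu\to\infty$.

In part 1, $\sigma=4\sqrt{\log\ell}$, so $\mu^2/2=(8/r)\log\ell$. Take $v=\lfloor2(1-\varepsilon)\ell/(\lambda\mu^2)\rfloor$. By Chebyshev's inequality, the number of uses is $(1+o_p(1))\lambda v=o_p(\ell)$, and the sum of $(\log Z^1)^+$ over them is $(1-\varepsilon+o_p(1))\ell$. With probability tending to one, the recursion thus stays below $2\beta\ell e^{(1-\varepsilon/2)\ell}\le w$. Lemma 5 gives
$$EY_t\ge(1-\varepsilon-o(1))\frac{r\alpha\ell}{8\log\ell}.$$
The model does not depend on $\varepsilon$, and $\ell\sim\log(1/\alpha)$. This proves part 1.

In part 2,
$$\frac{\mu^2}2\sim\frac{1-\gamma}r\log\frac1\alpha,\qquad\ell\sim(2\gamma-1)\log\frac1\alpha.$$
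The assumption on $\gamma$ says that $(1-\gamma)/r<2\gamma-1$. Therefore $(\beta\ell+\rho)Z^1\le w$ with probability tending to one. Condition (ii) holds with $v=1$, and Lemma 5 gives $EY_t\ge(1-o(1))\lambda\alpha^\gamma$. ∎
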